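# Radial-Basis-Function Approximation without Convolution

Claude

*Autonomous unpublished manuscript*

**Park and Sandberg (1993) proved that radial-basis-function networks with an integrable kernel and a common smoothing factor are dense in $L^1$ exactly when the kernel has nonzero integral. This note gives a short proof based on finite sums. The only approximation result it uses is that step functions are dense in $L^1$.**

## 1 Introduction

The subject of this note is the main theorem (Theorem 1) of Park and Sandberg (1993), which identifies the integrable kernels whose radial-basis-function (RBF) networks can approximate every integrable function. We derive it from one observation: suitably weighted lattice translates of a step function add up *exactly* to the integral of that function.

The notation is as follows. Integrals are over $\mathbb R^r$, $m$ is Lebesgue measure, and $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the $L^1$ and supremum norms. Distances in $\mathbb R^r$ are measured by $|x|=\max_i|x_i|$. For $0<\delta\le1$, a *$\delta$-cube* is a set $\delta(j+[0,1)^r)$ with $j\in\mathbb Z^r$. A *step function of mesh $\delta$* is a finite linear combination of characteristic functions of $\delta$-cubes. The step functions of all meshes together are dense in $L^1(\mathbb R^r)$ (see the appendix).

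For a kernel $K:\mathbb R^r\to\mathbb R$, the family $S_0(K)$ consists of the finite sums

$$q(x)=\sum_{i=1}^M w_i\,K\Big(\frac{x-z_i}{\sigma}\Big)$$

with weights $w_i\in\mathbb R$, centroids $z_i\in\mathbb R^r$, and one smoothing factor $\sigma>0$ shared by all terms. Giving each term its own smoothing factor produces the larger family $S_1(K)$. The kernel need not be radially symmetric.

The earlier proofs for $S_0(K)$ known to us pass through a convolution. With $\int K=1$ and $K_\sigma=\sigma^{-r}K(\cdot/\sigma)$, they establish two facts:

- (a) $K_\sigma*f\to f$ in $L^1$ as $\sigma\to0$.
- (b) $K_\sigma*f$ is an $L^1$ limit of finite combinations of translates of $K_\sigma$.

Park and Sandberg quote (a) as their Lemma 1, and obtain (b) from continuous approximations, Riemann sums, and dominated convergence. Feichtinger and Gumber (2020) follow the same plan for Schwartz kernels in more general spaces. The shortest versions obtain (b) from the Bochner integral, or from the Hahn–Banach theorem and $L^1$–$L^\infty$ duality, as Nguyen et al. (2023, Lemma 3) do for probability densities. These versions still need (a). Its usual proof combines Fubini's theorem, dominated convergence, and the continuity of translation in $L^1$, and the last of these is itself deduced from a density theorem like the one used here.

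For sums that mix smoothing factors there are other approaches. Cybenko (1989) uses Wiener's Tauberian theorem; see also Kahane (1976), Filippov and Oswald (1995), and Bui and Laugesen (2005). Density of such sums is a weaker conclusion than density of $S_0(K)$.

The proof below neither uses nor reproves (a) or (b). Three of its ingredients have precedents. Sampling a function against a partition of unity is classical quasi-interpolation (Strang and Fix 1973). Spacing the centroids more finely than the kernel width, to get an approximate partition of unity, underlies the work of Maz'ya and Schmidt (2007) on smooth decaying kernels. Exchanging $K$ for a nearby kernel is a step in Park and Sandberg's own proof. The simplification comes from taking that nearby kernel to be a step function and placing the centroids *on its own grid*. The partition of unity is then exact, and there is no integral left to discretize.

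## 2 Approximation Results

We begin with the main theorem, in its original generality.

**Theorem 1.** *For an integrable $K:\mathbb R^r\to\mathbb R$, the family $S_0(K)$ is dense in $L^1(\mathbb R^r)$ if and only if $\int K\neq0$.*

**Proof.** A shifted lattice $y-\delta\mathbb Z^r$ has exactly one point in each $\delta$-cube. Hence every step function $L$ of mesh $\delta$ satisfies

$$\delta^r\sum_{j\in\mathbb Z^r}L(y-\delta j)=\int L\qquad\text{for all }y\in\mathbb R^r.\tag{1}$$

Let $\int K\ne0$. Dividing $K$ by a constant, we may take $\int K=1$. It is enough to approximate a step function $f$, which vanishes outside some cube $[-a,a]^r$. Given $\epsilon>0$, choose a step function $L$ with

$$\|K-L\|_1<\epsilon,\qquad\int L=1.$$

(Take step functions converging to $K$ and divide them by their integrals, which tend to 1.) Let $L$ have mesh $\delta$ and vanish outside $[-b,b]^r$. For $0<\sigma\le1$ put $h=\sigma\delta$, and for any integrable $G$ put

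$$q_G(x)=\delta^r\sum_{j\in\mathbb Z^r}f(hj)\,G\Big(\frac{x-hj}{\sigma}\Big).$$

*The network $q_K$ is close to $q_L$.* Since $h\le1$, at most $(2a+1)^rh^{-r}$ of the numbers $f(hj)$ are nonzero. In particular $q_K\in S_0(K)$. Each term of $q_G$, with its factor $\delta^r$, has $L^1$ norm at most $h^r\|f\|_\infty\|G\|_1$. Taking $G=K-L$ gives

$$\|q_K-q_L\|_1\le(2a+1)^r\|f\|_\infty\,\epsilon.\tag{2}$$

*The function $q_L$ equals $f$ except near the jumps of $f$.* By equation 1 with $y=x/\sigma$,

$$q_L(x)-f(x)=\delta^r\sum_{j\in\mathbb Z^r}\big[f(hj)-f(x)\big]\,L\Big(\frac{x-hj}{\sigma}\Big).$$

A nonzero term requires both $|x-hj|\le b\sigma$ and $f(hj)\ne f(x)$. So $q_L-f$ vanishes outside the set $E_\sigma$ of points within $b\sigma$ of a face of one of the finitely many cubes that make up $f$. Each face contributes a bounded slab of thickness $2b\sigma$, so $m(E_\sigma)=O(\sigma)$. Equation 1 applied to $|L|$ shows that $|q_L-f|\le2\|f\|_\infty\|L\|_1$ everywhere. Therefore, for all sufficiently small $\sigma$,

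$$\|q_L-f\|_1\le2\|f\|_\infty\|L\|_1\,m(E_\sigma)<\epsilon.\tag{3}$$

Adding 2 and 3 gives $\|q_K-f\|_1<\big[(2a+1)^r\|f\|_\infty+1\big]\epsilon$. The bracket depends only on $f$, so $S_0(K)$ is dense.

Conversely, if $\int K=0$, then every $q\in S_1(K)$, and hence every $q\in S_0(K)$, has integral zero. Any $f$ with $\int f=1$ then satisfies $\|f-q\|_1\ge|\int(f-q)|=1$, and density fails. □

The proof also yields the refinements that Park and Sandberg record for this theorem:

1. Every sufficiently small $\sigma$ works. The smoothing factor may therefore be restricted to any subset of $(0,\infty)$ that accumulates at zero.

2. Nothing changes if the kernel, the target, and the weights are complex.

3. The first half applies to $S_1(K)$ because $S_1(K)\supset S_0(K)$, and the second half was proved for $S_1(K)$.

The last observation is their second theorem:

**Theorem 2.** *For an integrable $K:\mathbb R^r\to\mathbb R$, the family $S_1(K)$ is dense in $L^1(\mathbb R^r)$ if and only if $\int K\ne0$.*

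## 3 Concluding Remarks

Apart from the density of step functions, the proof of Theorem 1 consists of one counting identity and two estimates of finite sums. It does without approximate identities, continuity of translation, convergence of Riemann sums, Fubini's theorem, dominated convergence, duality, vector-valued integration, and the Fourier transform. It also exhibits the network: the centroids are the lattice points $\sigma\delta j$, and the weights are the samples $\delta^rf(\sigma\delta j)$.

The two parameters have separate tasks. The mesh $\delta$ resolves the kernel, and the smoothing factor $\sigma$ resolves the target. The first cannot simply be fixed at 1. If $r=1$, $K=2\cdot1_{[0,1/2)}$, and $\sigma=1/n$, then every network with smoothing factor $\sigma$ and centroids in $\sigma\mathbb Z$ vanishes on half of $[0,1)$.

Park and Sandberg's further results, on $L^p$ with $p>1$ and on uniform approximation, are logically separate from Theorem 1 and are not treated here.

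## Appendix

The one result quoted in the proof is the following basic property of the Lebesgue integral.

**Density of step functions** (Stein and Shakarchi 2005, Chapter 2, Theorem 2.4). *The finite linear combinations of characteristic functions of bounded boxes with sides parallel to the axes are dense in $L^1(\mathbb R^r)$.*

To obtain the form used above, replace each box in such a combination by a nearby box $\prod_i[\alpha_i,\beta_i)$ with rational endpoints. This changes the combination by arbitrarily little in $L^1$. If $n$ is a common denominator of the endpoints, the result is a step function of mesh $1/n$.
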